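\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem*{assumption}{Assumption}
\newtheorem*{defn}{Definition}
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\Id}{\mathrm{Id}}

\title{Adaptive resampling can create and can destroy\\ the stability of a particle filter}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For strongly mixing models, every $\alpha$SMC algorithm with doubly stochastic interactions that keeps its effective sample size (ESS) above $\tau N$ converges uniformly in time. We show that without strong mixing, the timing of resampling can decide whether there is uniform convergence at all. Our signal is a Gaussian random walk in $\mathbb{R}^d$ with a drift of order $1/|x|$. The likelihoods are bounded and radial, confine the exact filter, and approach a constant like $|x|^{-\beta}$, with $0<\beta<2$. If they decrease with $|x|$, ESS-triggered resampling converges uniformly in time at rate $N^{-1/2}$, whatever the drift. If they increase at infinity, it loses the filter for ever, for every $N\ge2/\tau$. For predetermined resampling the drift decides instead. Below the critical strength for positive recurrence, no predetermined schedule and no fixed primitive interaction matrix converges uniformly. Above it, and for $\beta>1$, the bootstrap filter converges uniformly at rate $N^{-1/2}$ for both kinds of likelihood. Adaptation is therefore needed in some models and fatal in others.
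\end{abstract}

\section{Introduction}

A particle filter has to decide when to resample. The bootstrap particle filter (BPF) \cite{GSS} does so at every step. The adaptive resampling particle filter (ARPF) \cite{LC} waits until the effective sample size (ESS) falls below a fraction $\tau$ of the population size $N$.

Whiteley, Lee and Heine \cite{WLH} placed both algorithms in one family, $\alpha$SMC. They proved that, with doubly stochastic interactions, every member that keeps the ESS above $\tau N$ has filtering error $O(N^{-1/2})$ uniformly in time. On this account the ESS is all that matters: complete interaction is the safe choice, and interaction can be removed for as long as the ESS allows. Their theorem assumes a strongly mixing signal, which excludes their own numerical example. We ask:

\medskip
\emph{Without strong mixing, does stability depend on how the ESS is kept large?}
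\medskip

It does, in both directions. We keep the bounded likelihood ratios of \cite{WLH} and replace the mixing signal by a Gaussian random walk in $\mathbb{R}^d$ whose drift $b$ satisfies $x\cdot b(x)\to-a$. The walk is positive recurrent if $2a>d$, and is not if $2a<d$. The likelihoods are radial, confine the exact filter, and flatten like $|x|^{-\beta}$ with $0<\beta<2$. They are \emph{attractive} if they decrease with $|x|$, and \emph{repulsive} if they increase at infinity. For these models we prove the following.

\begin{center}
\begin{tabular}{lcc}
\hline
 & attractive & repulsive\\
\hline
ARPF, any $a$ & stable & unstable\\
BPF, $2a>d$ and $\beta>1$ & stable & stable\\
any predetermined schedule, $2a<d$ & unstable & unstable\\
\hline
\end{tabular}
\end{center}

Here ``stable'' means an error $O(N^{-1/2})$ uniformly in time. ``Unstable'' means that the supremum of the error over time does not tend to zero as $N\to\infty$. Thus the likelihood decides the stability of adaptive resampling, while the signal decides that of predetermined resampling. The paper is organized as follows.

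Section~\ref{sec:alg} describes the algorithms and the models, and comments on earlier work.

Section~\ref{sec:conv} shows what ESS control does achieve for these models. It gives the Monte Carlo rate for a time exponential in $N$. Stability beyond that time depends on whether a population that has lost the filter finds it again.

Section~\ref{sec:stab} contains the main results. Theorem~\ref{thm:adapt} treats adaptive resampling, and its positive part also covers the Random and Greedy rules of \cite{WLH}. Theorem~\ref{thm:pre} treats predetermined interaction.

Section~\ref{sec:disc} explains the mechanism, gives examples, and records what is not covered. Auxiliary proofs are in the Appendix.

\section{Algorithms and models}\label{sec:alg}

Consider a hidden Markov model on $\mathbb{R}^d$ with initial law $\mu_0$ and transition kernel $f$. As in \cite{WLH}, the observations are fixed, and $g_n$ is the likelihood at time $n$. Put
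\[
Q_n(x,dx')=g_{n-1}(x)f(x,dx'),\qquad Q_{p,n}=Q_{p+1}\cdots Q_n,\qquad \Phi_n(\mu)=\frac{\mu Q_n}{\mu(g_{n-1})}.
\]
The prediction filters are $\pi_0=\mu_0$ and $\pi_n=\Phi_n(\pi_{n-1})$. We write $\|\varphi\|$ for the supremum norm and $B_R$ for the closed ball of radius $R$ about the origin. Constants $c,C>0$ may change from line to line. They do not depend on time, nor on $N$ unless we say so.

\subsection{The general algorithm}

We use normalized weights. Initially $\omega_0^i=1/N$, and the particles $\zeta_0^1,\dots,\zeta_0^N$ are independent with law $\mu_0$. One step of $\alpha$SMC is as follows.
\begin{enumerate}
\item Set $\tilde\omega_n^i=\omega_n^ig_n(\zeta_n^i)/\sum_j\omega_n^jg_n(\zeta_n^j)$.
\item Select a doubly stochastic matrix $\alpha_n$ and set $\omega_{n+1}=\alpha_n\tilde\omega_n$.
\item Independently for each $i$, choose ancestor $j$ with probability $\alpha_n^{ij}\tilde\omega_n^j/\omega_{n+1}^i$, and draw $\zeta_{n+1}^i$ from $f(\zeta_n^j,\cdot)$.
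\end{enumerate}
Let $\F_n$ be the history up to the drawing of $\zeta_n$, and write $\E_n=\E[\,\cdot\,|\F_n]$. The matrix $\alpha_n$ may depend on $\F_n$ and on independent randomness. Define
\[
\pi_n^N=\sum_i\omega_n^i\delta_{\zeta_n^i},\qquad \mathcal{E}_n^N=\Bigl(N\sum_i(\omega_n^i)^2\Bigr)^{-1},
\]
so that the ESS is $N\mathcal{E}_n^N$. We have $\E_n\pi_{n+1}^N(\varphi)=\Phi_{n+1}(\pi_n^N)(\varphi)$. With $\Cov_n$ denoting covariance under $\pi_n^N$, this reads
\begin{equation}\label{eq:step}
\E_n\pi_{n+1}^N(\varphi)-\pi_n^N(\varphi)=\frac{\Cov_n(g_n,\varphi)}{\pi_n^N(g_n)}+\sum_i\tilde\omega_n^i(f\varphi-\varphi)(\zeta_n^i).
\end{equation}

We call an algorithm \emph{stable} if for every $r\ge1$ there is a constant $C$ such that, for all $N$ and all bounded measurable $\varphi$,
\begin{equation}\label{eq:stable}
\sup_{n\ge0}\E\bigl[|\pi_n^N(\varphi)-\pi_n(\varphi)|^r\bigr]^{1/r}\le\frac{C\|\varphi\|}{\sqrt N}.
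\end{equation}
It is enough to prove this for large $N$.

\subsection{Instances}

Let $\mathbf{1}_{1/N}$ be the matrix with all entries $1/N$. The BPF has $\alpha_n=\mathbf{1}_{1/N}$ for all $n$.

\medskip\noindent\emph{Threshold rules.} Fix $\tau\in(0,1)$. Let $\chi(\omega)$ be the Euclidean distance from $\omega$ to the uniform probability vector, and put $\chi_*^2=(\tau^{-1}-1)/N$. Then $\mathcal{E}_n^N\ge\tau$ if and only if $\chi(\omega_n)\le\chi_*$.

\begin{defn}
A \emph{threshold rule} takes $\alpha_n=\Id$ when $\chi(\tilde\omega_n)\le\chi_*$. Otherwise it takes a matrix for which $\chi(\omega_{n+1})\le\chi_*$ and $\E_n\chi(\omega_{n+1})^2\le\chi(\tilde\omega_n)^2/2$.
\end{defn}

The ARPF is the threshold rule whose second choice is always $\mathbf{1}_{1/N}$. The Random and Greedy rules of \cite[Section 5.3]{WLH} are also threshold rules. Indeed, their first round averages the weights in pairs, and the centred weights of partners have non-positive covariance. For Random this holds in expectation, and for Greedy by Chebyshev's sum inequality. So the first round at least halves $\chi^2$, and later rounds cannot increase it.

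\medskip\noindent\emph{Predetermined interaction.} A \emph{predetermined schedule} is a deterministic sequence with each $\alpha_n\in\{\Id,\mathbf{1}_{1/N}\}$. It may depend on $N$ and on the observations. We also consider the following class.

\begin{assumption}[M]
The sequence $(\alpha_n)$ is deterministic. There are $D\ge1$ and $\epsilon_0>0$, which may depend on $N$, such that all entries of $\alpha_{n+D-1}\cdots\alpha_n$ are at least $\epsilon_0$, for every $n$.
\end{assumption}

This holds for schedules with bounded gaps between resampling times. It also holds for every fixed primitive matrix, such as the sparse expander matrices of \cite{Sen}.

\subsection{The models}

The next three assumptions are in force throughout, except in Lemma~\ref{lem:well}, which concerns the third.

\begin{assumption}[F]
The law $\mu_0$ has compact support, and $f(x,\cdot)=\mathcal{N}(x+b(x),\Id)$. The drift $b$ is continuously differentiable, $(1+|x|)|b(x)|+(1+|x|)^2|\nabla b(x)|$ is bounded, and $x\cdot b(x)\to-a\in\mathbb{R}$ as $|x|\to\infty$.
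\end{assumption}

\begin{assumption}[G]
Each $g_n$ is radial, and we write $g_n(v)$ for its value at radius $v$. There are $\delta,v_0\ge1$ and $\beta\in(0,2)$ such that, for all $n$, we have $\delta^{-1}\le g_n\le\delta$, $g_n(v)\to1$ as $v\to\infty$, and $g_n$ is continuously differentiable on $[v_0,\infty)$ with
\[
\delta^{-1}v^{-1-\beta}\le|g_n'(v)|\le\delta v^{-1-\beta}.
\]
\end{assumption}

The likelihoods are \emph{attractive} if every $g_n$ is non-increasing on $[0,\infty)$. They are \emph{repulsive} if every $g_n$ is increasing on $[v_0,\infty)$.

\begin{assumption}[W]
There are $\lambda>1$ and a continuous function $h$, vanishing at infinity, such that $e^{-C(1+|x|)}\le h(x)\le1$ and $Q_nh\ge\lambda h$ for all $n\ge1$.
\end{assumption}

Assumption (W) says that the likelihoods form a well deep enough to hold the exact filter. It is not restrictive.

\begin{lem}\label{lem:well}
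Assume \textup{(F)} and \textup{(G)}. Attractive likelihoods always satisfy \textup{(W)}. Repulsive likelihoods satisfy it once they are multiplied by a large enough constant on a large enough ball.
\end{lem}

\subsection{Comments on earlier work}

For strongly mixing models, time-uniform bounds are proved in \cite{DG} for the BPF and in \cite{WLH} under ESS control. Limit theorems for the ARPF over a fixed horizon are in \cite{DMo,DDJ}.

On non-compact spaces, Whiteley \cite{W13} and Douc, Moulines and Olsson \cite{DMO} control the asymptotic variance of the BPF over time. There $N\to\infty$ first, so the failures found here cannot be seen. Van Handel \cite{vH} obtains uniform time-average consistency from tightness of the particle approximations. Time-uniform estimates for diffusion Monte Carlo are given by Rousset \cite{Rou} for a continuous-time scheme and by Caffarel, Del Moral and de Montella \cite{CDM} for linear Gaussian models; see \cite{Lyap} for a recent Lyapunov approach. The harm done by frequent multinomial resampling when observations are weakly informative is studied in \cite{CSSV}.

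We know of no earlier model in which the ARPF is stable and the BPF is not, or the reverse, while the exact filter stays confined.

\section{Convergence over long time intervals}\label{sec:conv}

Fix $\gamma\in(1,\lambda)$ and a ball $B$ about the origin outside which $g_n\le\gamma$ for all $n$. With $C_1=\delta/\inf_Bh$, every probability measure $\mu$ satisfies
\begin{equation}\label{eq:logistic}
\Phi_{n+1}(\mu)(h)\ge\frac{\lambda\mu(h)}{\mu(g_n)}\ge\frac{\lambda\mu(h)}{\gamma+C_1\mu(h)}.
\end{equation}
Fix $\epsilon\in(0,1)$ and $0<\eta\le\mu_0(h)/2$ such that
\begin{equation}\label{eq:eta}
(1-\epsilon)\lambda\ge(1+\epsilon)(\gamma+C_1\eta).
\end{equation}
Any smaller $\eta$ will also do. By induction,
\begin{equation}\label{eq:confined}
\pi_n(h)\ge\eta\qquad\text{for all }n.
\end{equation}

The particle counterpart of $\pi_n(h)$ is $u_n=\pi_n^N(h)$. Define
\[
\mathcal{A}_n=\bigl\{u_{n+1}\ge(1-\epsilon)\Phi_{n+1}(\pi_n^N)(h)\bigr\}.
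\]
Suppose that the algorithm enforces $\mathcal{E}_n^N\ge\tau$. Hoeffding's inequality gives $\P(u_0<\eta)\le e^{-cN}$. Together with \eqref{eq:logistic} and \eqref{eq:eta}, it also gives
\begin{equation}\label{eq:persist}
\text{on }\{u_n\ge\eta\}:\qquad \P(\mathcal{A}_n^c\,|\,\F_n)\le e^{-cN},\quad\text{and }\mathcal{A}_n\text{ implies }u_{n+1}\ge\eta.
\end{equation}

\begin{prop}\label{prop:return}
Suppose that $\mathcal{E}_n^N\ge\tau$ for all $n$.
\begin{enumerate}
\item[(1)] For some $c>0$, \eqref{eq:stable} holds with the supremum restricted to $n\le e^{cN}$.
\item[(2)] Suppose also that there are events $S_n\in\F_n$, contained in $\{u_n\ge\eta\}$, with the following property. For some $q>1$ independent of $N$, the time $T_n=\min\{j\ge1:S_{n+j}\text{ occurs}\}$ satisfies $\E_nT_n^q\le e^{o(N)}$, uniformly on the events $S_n$ and for $n=0$. Then the algorithm is stable.
\end{enumerate}
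\end{prop}

So the ESS guarantees that the filter is seldom lost. It says nothing about the return time in part~(2), and this is where the algorithms differ.

\section{Stability}\label{sec:stab}

\subsection{Adaptive resampling}

\begin{thm}\label{thm:adapt}
Assume \textup{(F)}, \textup{(G)} and \textup{(W)}, with any value of $a$, and let $\tau\in(0,1)$.
\begin{enumerate}
\item[(1)] If the likelihoods are attractive, every threshold rule is stable.
\item[(2)] If the likelihoods are repulsive and $N\ge2/\tau$, the ARPF satisfies $\pi_n^N(B_K)\to0$ almost surely as $n\to\infty$, for every $K$.
\end{enumerate}
\end{thm}

\begin{rem}
In case (2), \eqref{eq:confined} gives $\liminf_n|\pi_n^N(h)-\pi_n(h)|\ge\eta$ almost surely. The constant $\eta$ does not depend on $N$.
\end{rem}

Both parts come from one estimate. Put $m_n=\pi_n^N(|x|^2)^{1/2}$ and
\[
\V_n=\sum_i\omega_n^i\,\bigl|g_n(\zeta_n^i)-g_n(m_n)\bigr|\,\bigl||\zeta_n^i|^2-m_n^2\bigr|.
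\]
Call time $n$ \emph{ordered} if $g_n$ is monotone on the interval spanned by the radii $|\zeta_n^i|$. At such a time $\V_n=|\Cov_n(g_n,|x|^2)|$. Since $f(|x|^2)-|x|^2$ is bounded, \eqref{eq:step} then gives
\begin{equation}\label{eq:m2}
\Bigl|\E_nm_{n+1}^2-m_n^2\mp\frac{\V_n}{\pi_n^N(g_n)}\Bigr|\le C,
\end{equation}
with the upper sign if $g_n$ increases and the lower sign if it decreases. The next result says that, far from the origin, a threshold rule makes $\V_n$ large on average.

\begin{prop}\label{prop:spread}
Consider a threshold rule with $N\ge2/\tau$, and let $\kappa=(2-\beta)/8$. The following holds for all $\varrho$ above a constant independent of $N$. Let $p+\sigma$ be a stopping time such that every $n\in[p,p+\sigma)$ is ordered and has $m_n\in(\varrho/2,2\varrho)$. Then
\[
\varrho^\kappa\,\E_p\sigma\le C\varrho^{2-\kappa}+C\,\E_p\sum_{n=p}^{p+\sigma-1}\V_n.
\]
\end{prop}

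For part (2) we also need the population to stay together. Say that the ARPF \emph{collapses at} $x'$ if it resamples and all $N$ particles choose one ancestor, located at $x'$. Say that the population is \emph{concentrated at} $x$ if all particles are within $\log|x|$ of $x$.

\begin{lem}\label{lem:collapse}
Consider the ARPF with repulsive likelihoods and a fixed $N\ge2/\tau$. Suppose that at some time the population is concentrated at $x$, where $\varrho=|x|$ is large enough, depending on $N$. With conditional probability at least $1-\varrho^{-5}$, a later collapse occurs, and the first one has two properties. It leaves the population concentrated at the point of collapse. Up to and including that time, all particles stay within $\varrho^{(1+\beta)/3}\log^6\varrho$ of $x$.
\end{lem}

\begin{proof}[Proof of Theorem~\ref{thm:adapt}(1)]
Every time is ordered. Let $m_p\in(\varrho/2,2\varrho)$, and let $p+\sigma$ be the first time at which $m_n$ leaves this interval. Apply \eqref{eq:m2} and Proposition~\ref{prop:spread} to $\sigma\wedge j$, and let $j\to\infty$. For $\varrho$ above some constant $m_*$ we obtain
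\begin{equation}\label{eq:stage}
\E_pm_{p+\sigma}^2+c\varrho^\kappa\,\E_p\sigma\le m_p^2+C\varrho^{2-\kappa}.
\end{equation}
Hence $\E_p\sigma\le C\varrho^{2-\kappa}$. The same bound holds for the remaining time from any point before the exit, so $\E_p\sigma^2\le C\varrho^{2(2-\kappa)}$.

Now take $\varrho=m_p$, and call $[p,p+\sigma]$ a \emph{stage}. Put $s=2-\kappa/2$ and $q=s/(2-\kappa)\in(1,2)$. By strict concavity,
\[
y^{s/2}\le1+\tfrac s2(y-1)-c\qquad\text{for }y\ge0,\ y\notin(1/4,4).
\]
Apply this to $y=m_{p+\sigma}^2/m_p^2$ and use \eqref{eq:stage}. After enlarging $m_*$ we get
\[
\E_pm_{p+\sigma}^s\le(1-c)m_p^s,\qquad \E_p\sigma^q\le Cm_p^s.
\]
Run successive stages until $m_n\le m_*$. The length of the $j$th stage has $q$th moment at most $C(1-c)^jm_p^s$. By Minkowski's inequality, the total time has $q$th moment at most $Cm_p^s$.

Let $S_n=\{m_n\le m_*\}$, with $m_*$ so large that $S_0$ is certain. On $S_n$ we have $\E_nm_{n+1}^2\le m_*^2+C$, and hence $\E_nT_n^q\le C$. Also $\pi_n^N(B_{2m_*})\ge3/4$ on $S_n$, so $u_n\ge\eta$ there if $\eta$ is small enough. Proposition~\ref{prop:return}(2) completes the proof.
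\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:adapt}(2)]
Here $N$ is fixed and constants may depend on it. Terms $o(1)$ refer to $\varrho\to\infty$.

\emph{Step 1: one change of scale.} Suppose that at time $p$ the population is concentrated at $x$, with $\varrho=|x|$. Let $p+\sigma$ be the first time at which $m_n\notin(\varrho/2,2\varrho)$ or some radius lies outside $[\varrho/4,4\varrho]$. The earlier times are ordered.

Bounding the last Gaussian displacement by the sum of all squared displacements gives $\E_pm_{p+\sigma\wedge j}^2\le C\varrho^2+C\E_p(\sigma\wedge j)$. So \eqref{eq:m2} and Proposition~\ref{prop:spread} yield $\varrho^\kappa\E_p(\sigma\wedge j)\le C\varrho^2+C\E_p(\sigma\wedge j)$. Therefore $\E_p\sigma\le C\varrho^{2-\kappa}$.

Apply Lemma~\ref{lem:collapse} at time $p$, and again at each collapse up to time $p+\sigma$. There are at most $\sigma+1$ applications. While they succeed, each starts at a radius in $[\varrho/3,3\varrho]$. Hence the probability that any of them fails is at most $C(1+\E_p\sigma)\varrho^{-5}\le\varrho^{-1}$.

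If none fails, the last one leaves the population concentrated at a point $x'$, and all radii up to then exceed $\varrho/4$. Moreover $|x'|/\varrho$ is $2+o(1)$ or $1/2+o(1)$, and all radii at time $p+\sigma$ are $(1+o(1))|x'|$.

Let $\psi(x)=(1+|x|^2)^{-1}$. Before time $p+\sigma$ we have $\Cov_n(g_n,\psi)\le0$, and $|f\psi-\psi|\le C\varrho^{-4}$ at every particle. By \eqref{eq:step},
\[
\E_p\pi_{p+\sigma}^N(\psi)\le\pi_p^N(\psi)+C\varrho^{-4}\E_p\sigma=(1+o(1))\varrho^{-2}.
\]
So the radius halves with probability at most $1/4+o(1)$. Let $W=|x'|^{-1/2}$ if no application fails, and $W=1$ otherwise. For $\varrho$ above some $\varrho_*\ge1$,
\[
\E_pW\le\Bigl(\frac{\sqrt2}{4}+\frac{3}{4\sqrt2}+o(1)\Bigr)\varrho^{-1/2}+\varrho^{-1}\le0.9\,\varrho^{-1/2}.
\]

\emph{Step 2: escape.} Iterate Step 1, starting from $\varrho\ge4\varrho_*$, and stop at the first failure or when the radius falls below $\varrho_*$. The successive values of $W$ form a supermartingale, so the probability of stopping is at most $(\varrho_*/\varrho)^{1/2}\le1/2$. If the iteration never stops, $W$ tends to zero. Thus the event $\mathcal{I}=\{\min_i|\zeta_n^i|\to\infty\}$ has conditional probability at least $1/2$.

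\emph{Step 3: escape is certain to be attempted.} Fix $K$ and $\eta'>0$, and suppose $\pi_n^N(B_K)\ge\eta'$. Then some particle $i$ in $B_K$ has weight at least $\eta'/N$.

By (W), all likelihoods are at least $\sqrt\lambda$ on the bounded open set $O=\{h>\lambda^{-1/2}\|h\|\}$. They are less than $1$ outside $B_{v_0}$. Let the particles move freely for $k$ steps. With probability bounded below, particle $i$ stays in $O$ and all others stay outside $B_{v_0}$. For a large fixed $k$, the weight of $i$ would then exceed $0.9$, giving an ESS below $2\le\tau N$. So the ARPF resamples within these $k$ steps.

At that resampling, with probability bounded below, all particles choose ancestor $i$ and land in a prescribed unit ball far from the origin. By Step 2, $\P(\mathcal{I}\,|\,\F_n)\ge c$ on $\{\pi_n^N(B_K)\ge\eta'\}$. L\'evy's zero--one law shows that, almost surely on $\mathcal{I}^c$, this event occurs only finitely often. The same is obviously true on $\mathcal{I}$.
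\end{proof}

\subsection{Predetermined resampling}

\begin{thm}\label{thm:pre}
Assume \textup{(F)}, \textup{(G)} and \textup{(W)}. The likelihoods may be attractive or repulsive.
\begin{enumerate}
\item[(1)] If $2a>d$ and $\beta>1$, the BPF is stable.
\item[(2)] Let $2a<d$ and $N\ge1$. For every predetermined schedule, and for every sequence satisfying \textup{(M)},
\[
\liminf_{n\to\infty}\E\pi_n^N(B_K)=0\qquad\text{for every }K.
\]
\end{enumerate}
\end{thm}

\begin{rem}
In case (2), \eqref{eq:confined} gives $\sup_n\E|\pi_n^N(h)-\pi_n(h)|\ge\eta$ for every $N$.
\end{rem}

Here the key estimate says that far from the origin the population moves like one copy of the signal. Let
\[
U_n=\sum_{i,j}\omega_n^i\omega_n^j|\zeta_n^i-\zeta_n^j|^4.
\]

\begin{prop}\label{prop:far}
Assume \textup{(M)}. Let $s\in[2,2+\beta/2]$, $\Theta=D/(N\epsilon_0^2)$ and $R=(A\Theta)^{1/\beta}$, where $A$ is a large enough constant. There is an adapted sequence with $U_n\le\tilde U_n\le2U_n$ such that, whenever all particles are outside $B_R$,
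\begin{equation}\label{eq:U}
\E_n\tilde U_{n+1}\le\Bigl(1-\frac1{100\Theta}\Bigr)\tilde U_n+C\Theta
\end{equation}
and
\begin{multline}\label{eq:far}
\Bigl|\E_n\pi_{n+1}^N(|x|^s)-\pi_n^N(|x|^s)-\frac s2(d+s-2-2a)\,\pi_n^N(|x|^{s-2})\Bigr|\\
\le\epsilon_A\,\pi_n^N(|x|^{s-2})+\frac{C_2R^{s-2}}{A\Theta^2}\,\tilde U_n.
\end{multline}
Here $\epsilon_A\to0$ as $A\to\infty$. None of $C$, $C_2$ and $\epsilon_A$ depends on $N$ or on the matrices.
\end{prop}

Put $\theta=200C_2R^{s-2}/(A\Theta)$. By \eqref{eq:U}, when all particles are outside $B_R$,
\begin{equation}\label{eq:comp}
\theta(\E_n\tilde U_{n+1}-\tilde U_n)\le-\frac{2C_2R^{s-2}}{A\Theta^2}\tilde U_n+\frac CA\,\pi_n^N(|x|^{s-2}).
\end{equation}
So $\theta\tilde U_n$ can absorb the last term of \eqref{eq:far}. In both proofs below, $\xi_n$ denotes the largest distance between a particle at time $n+1$ and its ancestor. By (F), $(\E_n\xi_n^4)^{1/4}\le CN$.

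\begin{proof}[Proof of Theorem~\ref{thm:pre}(1)]
For the BPF, $\Theta=N$ and $R=(AN)^{1/\beta}=o(N)$. Choose $s\in(2,2+\beta/2]$ with $d+s-2<2a$, and put $q=s/2$. Let $L_n=1+\max_i|\zeta_n^i|$ and
\[
S_n=\{u_n\ge\eta,\ L_n\le N^3\}.
\]
We take $N$ large and check the hypothesis of Proposition~\ref{prop:return}(2).

\emph{Step 1: reaching $B_R$.} Start at time $p$, and let $p+T$ be the first time, from $p$ on, at which some particle is in $B_R$. Put $\Psi_n=\pi_n^N(|x|^s)+\theta\tilde U_n$. For $A$ large, \eqref{eq:far} and \eqref{eq:comp} give, before time $p+T$,
\[
\E_n\Psi_{n+1}-\Psi_n\le-c\,\pi_n^N(|x|^{s-2})-c\,\theta\tilde U_n/N\le-N^{-C}\Psi_n^{1-1/q}.
\]
The last step uses $\pi_n^N(|x|^s)^{1-1/q}\le N\pi_n^N(|x|^{s-2})$. By concavity, $(\Psi_{p+j}^{1/q}+N^{-C}j/q)^q$ is a supermartingale up to $j=T$. Hence
\begin{equation}\label{eq:Tq}
\E_pT^q\le N^C\Psi_p\le N^CL_p^4.
\end{equation}

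Let $k=\lceil N^2L_p^{1/q}\rceil$. If $T\le k$, then $L_{p+T}\le L_p+\sum_{j<k}\xi_{p+j}$. If $T>k$, we use $L_{p+T}\le1+R+(N^2U_{p+T})^{1/4}$. By \eqref{eq:U} and \eqref{eq:Tq},
\[
\E_p[U_{p+T};T>k]\le e^{-k/(100N)}\tilde U_p+CN^2+CN\,\E_pT\le N^CL_p^{4/q}.
\]
Together the two cases give
\begin{equation}\label{eq:L}
(\E_pL_{p+T}^4)^{1/4}\le L_p+N^CL_p^{1/q}.
\end{equation}

\emph{Step 2: regaining the filter.} Suppose that some particle is in $B_R$ at time $t$. We claim that
\begin{equation}\label{eq:attempt}
\P(S_{t+2N}\,|\,\F_t)\ge p_N,\qquad\text{where }p_N=e^{-o(N)}.
\end{equation}
By (W), $u_t\ge e^{-C(1+R)}/N=e^{-o(N)}$. Let $t_1$ be the first time from $t$ on at which $u_n\ge\eta$. By \eqref{eq:logistic} and \eqref{eq:eta}, $(1+\epsilon)^{-j}u_{t+j}$ is a submartingale up to $t_1$. As $u_n\le1$, we have $t_1\le t+N$ with conditional probability at least $u_t-(1+\epsilon)^{-N}$.

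Condition on $\F_{t_1}$ and on this event. By \eqref{eq:persist}, with probability $1-o(1)$ all $\mathcal{A}_n$ with $t_1\le n<t+2N$ occur. In that case $u_{t+2N}\ge\eta$. Also $\pi_n^N(g_n)\ge(1+\epsilon)\gamma\,u_n/u_{n+1}$ for these $n$, so
\[
\prod_{n=t_1}^{t+2N-1}\frac{\pi_n^N(g_n)}{\gamma}\ge\eta(1+\epsilon)^N.
\]
Let $o_n$ be the fraction of particles at time $n$ whose ancestors at times $t_1,\dots,n-1$ all lie outside $B$. Then $o_n\prod_{j=t_1}^{n-1}(\pi_j^N(g_j)/\gamma)$ is a supermartingale starting from $1$. The probability that all the $\mathcal{A}_n$ occur and $o_{t+2N}\ne0$ is therefore at most $N(1+\epsilon)^{-N}/\eta$.

If $o_{t+2N}=0$, then $L_{t+2N}\le C+\sum_{n=t_1}^{t+2N-1}\xi_n$. By Markov's inequality this sum is at most $N^3/2$ with probability $1-o(1)$. This proves \eqref{eq:attempt}.

\emph{Step 3: repeated attempts.} Start with $L_p\le N^3$. A \emph{cycle} consists of the wait in Step 1 followed by $2N$ further steps. Let $l_j$ be the conditional $L_4$ norm of $L_n$ at the start of the $j$th cycle. By \eqref{eq:L}, $l_{j+1}\le l_j+N^Cl_j^{1/q}$, so $l_j\le(Nj)^C$. By \eqref{eq:Tq}, the length of that cycle has $L_q$ norm at most $(Nj)^C$.

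By \eqref{eq:attempt}, the probability that none of the first $j-1$ cycles ends with $S_n$ occurring is at most $(1-p_N)^{j-1}$. For $q'\in(1,q)$, the inequalities of H\"older and Minkowski give
\[
(\E_pT_p^{q'})^{1/q'}\le\sum_{j\ge1}(Nj)^C(1-p_N)^{(j-1)(1/q'-1/q)}=e^{o(N)}.
\]
This applies on $S_p$ and at $p=0$, as required.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pre}(2)]
Constants may now depend on $N$, $D$ and $\epsilon_0$. First assume (M). Then $\omega_n^i\ge\delta^{-2D}\epsilon_0$ for all $i$ and $n$. So the diameter $d_n$ of the population satisfies $d_n^4\le CU_n$.

\emph{Step 1: excursions are long.} Take $s=2$, and choose $A$ so large that $R\ge K$. Since $d>2a$, \eqref{eq:far} and \eqref{eq:comp} show that, for $A$ large, $m_n^2-\theta\tilde U_n$ is a submartingale until some particle enters $B_R$. At that time it is at most $(R+d_n)^2-\theta\tilde U_n$, and hence at most a constant $C_3$.

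Fix a unit ball $O$, disjoint from $B_R$, so remote that $m_n^2-\theta\tilde U_n\ge C_3+1$ whenever all particles lie in $O$. Start from such a state at time $p$, and let $p+T$ be the next entrance time to $B_R$. Optional stopping gives
\begin{equation}\label{eq:rare}
\E_p[m_{p+k}^2;T>k]\ge1\qquad\text{for all }k\ge1.
\end{equation}

Put $M(k)=\E_p(T\wedge k)$ and $Y_n=1+d_n+\xi_n$. Below, sums run over $p\le n<p+T\wedge k$. By \eqref{eq:U}, $\E_p\sum Y_n^4\le CM(k)$, and so $\E_p(\sum Y_n^2)^2\le CkM(k)$. Before the entrance time,
\[
|m_{n+1}^2-m_n^2|\le2m_nY_n+Y_n^2,\qquad |\E_nm_{n+1}^2-m_n^2|\le C(1+d_n^2).
\]
The second bound follows from \eqref{eq:step} and the estimate \eqref{eq:pair} in the Appendix. Let $Z=\E_p\max_{j\le T\wedge k}m_{p+j}^4$, which is finite. Doob's inequality and the Cauchy--Schwarz inequality give
\[
Z\le C\sqrt{Z\,kM(k)}+CkM(k),
\]
so $Z\le CkM(k)$. With \eqref{eq:rare}, this yields
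\[
M(k+1)-M(k)=\P(T>k\,|\,\F_p)\ge\frac{c}{kM(k)}.
\]
Hence $M(k)\ge c\sqrt{\log k}$, uniformly in $p$ and in the starting state.

\emph{Step 2: visits to $B_R$ are rare.} Suppose that particle $j$ is in $B_R$ at time $t$. By (M), every index at time $t+D$ is joined to $j$ by a path along matrix entries of size at least $\epsilon_0N^{-D}$. Therefore the following has conditional probability bounded below. The indices reachable from $j$ along such entries choose reachable ancestors, their particles stay in $B_R$ up to time $t+D-1$, and all particles land in $O$ at time $t+D$.

This starts an excursion as in Step 1. Each such excursion directly follows a visit to $B_R$, so distinct excursions do not overlap. Truncate them at length $k$. Those that start before time $k+D$ then have total length at most $2k+D$. Consequently, for $k\ge2$,
\begin{equation}\label{eq:cesaro}
\frac1k\sum_{t<k}\P(\text{some particle is in }B_R\text{ at time }t)\le\frac{C}{\sqrt{\log k}},
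\end{equation}
whatever the initial positions. This proves the claim under (M).

A predetermined schedule with bounded gaps satisfies (M). Otherwise there are arbitrarily long intervals without resampling, on which each particle follows the signal. Apply \eqref{eq:cesaro} with $N=1$ to each particle on such an interval, and sum over the particles.
\end{proof}

\section{Discussion}\label{sec:disc}

\subsection{Why do the two algorithms differ?}

This subsection is heuristic and is not used in any proof. Consider a population at distance $v$ from the origin, where the log-likelihood has slope $\varsigma\approx v^{-1-\beta}$. By \eqref{eq:step}, selection moves it at a speed equal to $\varsigma$ times its variance.

The BPF keeps resampling although the weights are almost equal. Its particles share an ancestor about $N$ steps back, so their variance is about $N$ and the speed is $N\varsigma$. For large $v$ this is negligible beside the drift and curvature terms of the signal, which are of order $1/v$. The BPF becomes blind to the likelihood.

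The ARPF waits instead. In time $t$ its particles spread over a distance $\sqrt t$, and their log-weights differ by about $\varsigma t^{3/2}$. It resamples when $t\approx\varsigma^{-2/3}$, so the speed is $\varsigma^{1/3}$. This dominates $1/v$ exactly when $\beta<2$. The ARPF thus follows the slope of the likelihood, whether that leads back to the filter or away from it.

The same cube root appears in travelling-wave models of evolution \cite{TLK,NH}.

\subsection{Examples}

Let a sensor record $H(X_n)$ in standard Gaussian noise, where $H(x)=(1+|x|^2)^{-\beta/2}$. Up to a constant factor, $g_n=\exp(y_nH-H^2/2)$. These likelihoods are attractive for every bounded observation sequence with $y_n\ge1$. If the signal is a driftless random walk, the ARPF is stable and no predetermined schedule is.

With $d=3$, $b=0$ and $g_n(x)=\exp\{c_0(c_1+|x|^2)^{-1/2}\}$, where $c_0,c_1>0$, the algorithm is diffusion Monte Carlo for a soft-core hydrogen atom, without a guiding function. Multinomial resampling at any fixed period loses the ground state, for every $N$. Resampling triggered by the ESS approximates it uniformly in time at rate $N^{-1/2}$.

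For the opposite behaviour take $b(x)=-ax/(1+|x|^2)$ with $2a>d$. Let $g_n(x)=e^{-|x|^{-3/2}}$ outside a large ball, and let it equal a large constant inside. The BPF is stable, and the ARPF loses the filter for every $\tau\in(0,1)$ and every $N\ge2/\tau$.

\subsection{Concluding remarks}

\begin{itemize}
\item The observation sequence is fixed, as in \cite{WLH}. We do not claim these separations for data generated by the model.
\item By Proposition~\ref{prop:return}(1), an algorithm that controls its ESS fails only after a time exponential in $N$. The failures concern time-uniform convergence and recovery from loss of track. They do not conflict with limit theorems over a fixed horizon.
\item The predetermined algorithms studied here sample ancestors independently. Theorem~\ref{thm:pre}(2) does not cover systematic or other low-variance resampling schemes, which may keep more diversity when weights are nearly equal.
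\item We have not treated the critical case $2a=d$, exponents $\beta\ge2$, or the BPF with $2a>d$ and $\beta\le1$.
\end{itemize}

\appendix
\section*{Appendix}

\subsection*{Proof for Section~\ref{sec:alg}}

\begin{proof}[Proof of Lemma~\ref{lem:well}]
Let $\phi(x)=(1+|x|^2/\varrho^2)^{1/2}$ and $h=e^{-\phi}$. Let $\Delta$ be the change in $\phi$ over one step of the signal from $x$. The $k$th derivatives of $\phi$ are $O(\varrho^{-k})$, and
\[
\nabla\phi=\frac{x}{\varrho^2\phi},\qquad |\nabla^2\phi|\le\frac{C}{\varrho^2\phi},\qquad |\nabla\phi|^2=\frac{1-\phi^{-2}}{\varrho^2}.
\]
Since $x\cdot b(x)$ is bounded, Taylor's formula gives
\[
\frac{fh}{h}\ge1-\E\Delta+\tfrac12\E\Delta^2-\tfrac16\E|\Delta|^3\ge1+\frac1{\varrho^2}\Bigl(\frac12-\frac C{\phi(x)}-\frac C\varrho\Bigr).
\]
For large $\varrho$ this is at least $1+1/(4\varrho^2)$ outside $B_{C\varrho}$, and at least $1-C/\varrho^2$ everywhere.

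Attractive likelihoods satisfy $g_n\ge1$, and $g_n\ge1+c\varrho^{-\beta}$ on $B_{C\varrho}$. As $\beta<2$, (W) follows for large $\varrho$. For repulsive likelihoods, fix a large $\varrho$. Since $g_n\to1$ uniformly in $n$, the inequality $g_nfh\ge\lambda h$ holds outside some ball, with $\lambda>1$. Multiplying $g_n$ by a large constant on that ball makes it hold everywhere.
\end{proof}

\subsection*{Proofs and auxiliary results for Section~\ref{sec:conv}}

We first need a forgetting property of the exact filter. Working with the two functions $1$ and $h$ is standard in the study of quasi-stationarity \cite{CV}. The final contraction argument is that of Hairer and Mattingly \cite{HM}.

\begin{lem}\label{lem:forget}
There is $\rho<1$ such that, for all $p\le n$, all bounded $\varphi$ and all probability measures $\mu$ with $\mu(h)\ge\eta$,
\[
\mu Q_{p,n}1\ge c\|Q_{p,n}1\|,\qquad \|Q_{p,n}(\varphi-\pi_n(\varphi))\|\le C\rho^{n-p}\|\varphi\|\,\|Q_{p,n}1\|.
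\]
\end{lem}

\begin{proof}
Fix $n$, and put $k_p=Q_{p,n}1$ and $c_p=\inf_Bk_p$. One Gaussian step shows that $k_p\ge c\,c_{p+1}$ on any fixed ball.

Take $\lambda'\in(\gamma,\lambda)$ and $h'=(h-\epsilon')_+$, with $\epsilon'$ small. Then $Q_{t+1}h'\ge\lambda h-\epsilon'g_t$, so $Q_{t+1}h'\ge\lambda'h'$. Outside $B$ this uses $g_t\le\lambda'$, and on $B$ it uses the smallness of $\epsilon'$. The function $h'$ has bounded support and is bounded below on $B$. Hence $c_p\ge c\lambda'^{\,j}c_{p+j}$.

For $x,x'\in B$, the measure $f(x,\cdot)$ is at most $Cf(x',\cdot)$ plus a measure of mass $\gamma/\delta$. Outside $B$ we have $k_p\le\gamma\|k_{p+1}\|$. Therefore $\|k_p\|\le\gamma\|k_{p+1}\|+Cc_p$. Iterating gives $\|k_p\|\le C\sum_j\gamma^jc_{p+j}\le Cc_p$, and hence also
\begin{equation}\label{eq:growth}
\|k_p\|\ge c\lambda'^{\,j}\|k_{p+j}\|.
\end{equation}
As $\|k_p\|\le\delta\|k_{p+1}\|$, we have $k_p\ge c\|k_p\|$ on any fixed ball. The condition $\mu(h)\ge\eta$ puts mass at least $\eta/2$ on a fixed ball. This proves the first claim.

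Consider the Markov chain with kernels $P_t(x,dy)=Q_{t+1}(x,dy)k_{t+1}(y)/k_t(x)$. Put $V_t=\|k_t\|/k_t\ge1$ and $\vartheta=\gamma/\lambda'<1$. By \eqref{eq:growth}, the chain started from $x$ at time $t$ satisfies
\[
\E[V_{t+j}(X_{t+j});\ X_t,\dots,X_{t+j-1}\notin B]\le C\vartheta^jV_t(x).
\]
For $x\in B$ we have $P_tV_{t+1}(x)\le C$ and $P_t(x,dy)\ge c1_B(y)\,dy$. Decomposing at the last visit to $B$ gives $P_{t,t+j}V_{t+j}\le C\vartheta^jV_t+C_0$, with $C_0\ge1$ independent of $j$.

Fix $j$ so large that $8C_0C\vartheta^j\le1/2$. From $\{V_t\le8C_0\}$ the chain then visits $B$ within $j$ steps with probability at least $1/2$. So on this set $P_{t,t+j}(x,\cdot)$ dominates $c'$ times the uniform law on $B$, for some $c'>0$.

Let $\iota=c'/(2C_0)$ and define
\[
[\varphi]_t=\sup_{x,y}\frac{|\varphi(x)-\varphi(y)|}{2+\iota V_t(x)+\iota V_t(y)}=\inf_{z\in\mathbb{R}}\Bigl\|\frac{\varphi-z}{1+\iota V_t}\Bigr\|.
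\]
The equality is \cite[Lemma 2.1]{HM}. Suppose $|\varphi|\le1+\iota V_{t+j}$, and write $\Sigma=V_t(x)+V_t(y)$. Then $|P_{t,t+j}\varphi(x)-P_{t,t+j}\varphi(y)|$ is at most $2+3\iota\Sigma/4$ if $\Sigma\ge8C_0$, and at most $2-c'+\iota\Sigma/2$ otherwise. Hence $[P_{t,t+j}\varphi]_t\le\rho_0[\varphi]_{t+j}$, with $\rho_0<1$.

Iterate this bound and multiply by $k_p$. For some constant $z$ we obtain $\|Q_{p,n}(\varphi-z)\|\le C\rho^{n-p}\|\varphi\|\|k_p\|$. Integrating against $\pi_p$, and using the first claim and \eqref{eq:confined}, gives $|\pi_n(\varphi)-z|\le C\rho^{n-p}\|\varphi\|$. The second claim follows.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:return}]
By \eqref{eq:persist}, $\P(u_p<\eta)\le(p+1)e^{-cN}$. Put $J=\lceil e^{cN/2}\rceil$. In case (2), let $p>J$. Either some $S_t$ with $p-J\le t\le p$ occurs, or we can decompose at the last earlier occurrence, counting time $0$ as one. This gives
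\[
\P(u_p<\eta)\le Je^{-cN}+\sum_{j>J}e^{o(N)}j^{-q}.
\]
So in both cases $\P(u_p<\eta)\le Ce^{-c'N}$ for all relevant $p$.

Let $\|\varphi\|\le1$ and $\bar\varphi=\varphi-\pi_n(\varphi)$. Define $\Gamma_p=\pi_p^NQ_{p,n}\bar\varphi/\pi_p^NQ_{p,n}1$ and $\Gamma_{-1}=0$. Then $\Gamma_n$ is the error to be bounded. By Lemma~\ref{lem:forget}, $|\Gamma_p|\le C\rho^{n-p}$ on $\{u_p\ge\eta\}$. Also
\[
\Gamma_p-\Gamma_{p-1}=\frac{\pi_p^N\bigl(Q_{p,n}(\bar\varphi-\Gamma_{p-1})\bigr)}{\pi_p^NQ_{p,n}1}.
\]
Given $\F_{p-1}$ and $\alpha_{p-1}$, the numerator is a sum of independent terms with total mean zero. The weights satisfy $\sum_i(\omega_p^i)^2\le1/(\tau N)$. By the Marcinkiewicz--Zygmund inequality and Lemma~\ref{lem:forget}, the restriction of $\Gamma_p-\Gamma_{p-1}$ to $\{u_{p-1}\ge\eta,u_p\ge\eta\}$ has $L_r$ norm at most $C\rho^{n-p}/\sqrt N$. For $p=0$ the condition on $u_{-1}$ is omitted.

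Telescope from $p=\max(n-N,-1)$ to $n$. The $L_r$ norm of $\Gamma_n$ is at most
\[
C\rho^N+\frac C{\sqrt N}+C\bigl((N+1)e^{-c'N}\bigr)^{1/r}.\qedhere
\]
\end{proof}

\subsection*{Proofs for Section~\ref{sec:stab}}

\begin{proof}[Proof of Proposition~\ref{prop:spread}]
We bound the spread of the population in terms of $\V_n$, and then show that it grows unless $\V_n$ is large.

\emph{Step 1: what $\V_n$ controls.} Fix $n\in[p,p+\sigma)$ and write $m=m_n$. For the radius $v$ of a particle, put $e=|g_n(v)-g_n(m)|$ and $E=e\,|v^2-m^2|$. By (G) and monotonicity,
\[
E\ge c\,m^{-\beta}\min(|v-m|,m)^2.
\]
If $|v-m|\le m/2$, then $e\le Cm^{-1-\beta}|v-m|\le Cm^{-1-\beta/2}\sqrt E$. Otherwise $e\le CE/m^2$. Averaging over the particles gives
\begin{align}
\sum_i\omega_n^i\min\bigl(\bigl||\zeta_n^i|-m\bigr|,m\bigr)^2&\le C\varrho^\beta\V_n,\label{eq:V1}\\
\nu_n:=\sum_i|\tilde\omega_n^i-\omega_n^i|&\le C\varrho^{-1-\beta/2}(1+\V_n).\label{eq:V2}
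\end{align}

\emph{Step 2: free motion spreads the particles.} Let $\ell^2=\varrho^{1/2+3\beta/4}$. Fix a smooth function $z_0$ with bounded derivatives, constant on $[0,1/16]$ and equal to the identity on $[1/8,8]$. Put
\[
z(x)=\varrho\,z_0(|x|/\varrho),\qquad \phi(t)=\ell^2(1-e^{-t^2/\ell^2}),\qquad k(x,x')=\phi(z(x)-z(x')).
\]
Over one step of the signal, from any $x$, the increment of $z$ has mean $O(1/\varrho)$ and bounded third absolute moment. Its variance is at least $1/2$ when $|x|\in I:=[\varrho/4,4\varrho]$. Moreover $|\phi'|\le C\ell$, $\phi''\ge2-6\phi/\ell^2$ and $|\phi'''|\le C/\ell$. By Taylor's formula, $\bar k=(f\otimes f)k$ satisfies
\[
\bar k(x,x')-k(x,x')\ge\tfrac12\,1\{|x|\in I\}-\frac{Ck(x,x')}{\ell^2}-\frac{C\ell}\varrho-\frac C\ell.
\]

Define $H_n=\sum_{i\ne j}\omega_n^i\omega_n^jk(\zeta_n^i,\zeta_n^j)$, so that $0\le H_n\le\ell^2$. By \eqref{eq:V1}, $H_n\le C\varrho^\beta\V_n$, and the total weight of particles with radius outside $I$ is at most $C\varrho^{\beta-2}\V_n$. Every weight is at most $(\tau N)^{-1/2}\le2^{-1/2}$. By the choice of $\ell$ and $\kappa$,
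\begin{equation}\label{eq:free}
\sum_{i\ne j}\omega_n^i\omega_n^j\,\bar k(\zeta_n^i,\zeta_n^j)-H_n\ge c-C\varrho^{-\kappa}(1+\V_n).
\end{equation}

\emph{Step 3: interaction is paid for by $\nu_n$.} Let $\mathcal{J}_n$ be the indicator that $\chi(\tilde\omega_n)>\chi_*$. Given $\alpha_n$, the new particles are independent, and the $\omega_{n+1}$-mixture of their laws is $\sum_i\tilde\omega_n^if(\zeta_n^i,\cdot)$. Removing the diagonal terms from the square of this mixture costs at most $\ell^2/(\tau N)$. If $\mathcal{J}_n=0$, the particles move freely. In both cases
\[
\E_nH_{n+1}\ge\sum_{i\ne j}\tilde\omega_n^i\tilde\omega_n^j\,\bar k(\zeta_n^i,\zeta_n^j)-\frac{\ell^2\mathcal{J}_n}{\tau N}.
\]
Replacing $\tilde\omega_n$ by $\omega_n$ in the sum costs at most $2\ell^2\nu_n$.

Write $\chi_n=\chi(\omega_n)\le1$. Since $\chi(\tilde\omega_n)\le\chi_n+\nu_n$, the definition of a threshold rule gives
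\[
\E_n\chi_{n+1}\le\chi_n+\nu_n-(1-2^{-1/2})\chi_*\mathcal{J}_n.
\]
As $1/(\tau N)\le C\chi_*$, there is a constant $C_4$ such that
\[
\frac{\mathcal{J}_n}{\tau N}\le C_4(\chi_n-\E_n\chi_{n+1}+\nu_n).
\]

Put $G_n=H_n-C_4\ell^2\chi_n$. By \eqref{eq:V2}, $\ell^2\nu_n\le C\varrho^{-\kappa}(1+\V_n)$. With \eqref{eq:free} we obtain
\[
\E_nG_{n+1}-G_n\ge c-C\varrho^{-\kappa}(1+\V_n),\qquad |G_n|\le C\ell^2.
\]
Sum over $p\le n<p+\sigma\wedge j$, take expectations, and let $j\to\infty$. The result follows because $\varrho^\kappa\ell^2\le\varrho^{2-\kappa}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:collapse}]
Constants may depend on $N$. Put $w=\varrho^{(1+\beta)/3}=o(\varrho)$ and $k=\lceil w^2\rceil$. On $[\varrho/4,4\varrho]$, the derivative of every $\log g_n$ lies between $cw^{-3}$ and $Cw^{-3}$.

Suppose that at time $t$ all radii are in $[\varrho/2,2\varrho]$. We claim that the ARPF resamples within $2k$ steps with probability bounded below. Let $i$ maximize
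\[
y_j=\log\omega_t^j+\sum_{n=t}^{t+2k-1}\log g_n(\zeta_t^j).
\]
This is the log-weight that particle $j$ would have if it did not move.

Let all particles move freely for $2k$ steps, and consider the following event. Each particle $j\ne i$ stays within $w$ of its starting point. The radius of particle $i$ stays between $|\zeta_t^i|-w$ and $4\varrho$, and it exceeds $|\zeta_t^i|+Aw$ during the last $k$ steps. The drift contributes $O(k/\varrho)=o(w)$ to each displacement. By Donsker's theorem the event has probability bounded below, for each fixed $A$.

On this event the final unnormalized log-weight is at most $y_j+C$ for $j\ne i$, and at least $y_i+cA-C$ for $i$. For a large fixed $A$, the normalized weight of $i$ would exceed $0.9$, and the ESS would be below $2\le\tau N$. This proves the claim.

Each resampling is a collapse with conditional probability $\sum_j(\tilde\omega_n^j)^N\ge N^{1-N}$. Stop the process if any radius leaves $[\varrho/2,2\varrho]$. Outside an event whose probability is smaller than any power of $1/\varrho$, the following hold:
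\begin{itemize}
\item at most $\log^2\varrho$ resamplings precede the first collapse;
\item each interval between them lasts at most $k\log^2\varrho$ steps;
\item during each such interval, every particle moves by at most $w\log^3\varrho$;
\item the displacements at the collapse are at most $\frac12\log\varrho$.
\end{itemize}
The last two statements follow from Gaussian tail bounds. The total displacement along any ancestral line is then at most $w\log^6\varrho=o(\varrho)$. In particular the stopping never takes place.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:far}]
Let $\epsilon'=1/(100\Theta)$, and note that $\Theta\ge N$. Consider two independent chains on the index set, each moving from $j$ at time $n$ to $i$ at time $n+1$ with probability $\alpha_n^{ij}$. By (M), they meet within any $D$ steps with probability at least $N\epsilon_0^2=D/\Theta$.

For $j\ne j'$, let $w_n(j,j')$ be the mean of $(1+4\epsilon')^\varsigma$, where $\varsigma$ is the number of steps until the chains meet when started from $j,j'$ at time $n$. Comparison with a geometric variable gives $1\le w_n\le2$. Conditioning on the first step gives
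\[
\sum_{i\ne i'}\alpha_n^{ij}\alpha_n^{i'j'}w_{n+1}(i,i')\le\frac{w_n(j,j')}{1+4\epsilon'}.
\]
Define $\tilde U_n=\sum_{j\ne j'}w_n(j,j')\,\omega_n^j\omega_n^{j'}|\zeta_n^j-\zeta_n^{j'}|^4$.

Suppose that all particles are outside $B_R$. By (G), $\tilde\omega_n^j\le(1+CR^{-\beta})\omega_n^j$. By (F), the map $x\mapsto x+b(x)$ is $(1+CR^{-2})$-Lipschitz outside $B_R$. For a vector $y$ and $\xi\sim\mathcal{N}(0,2\Id)$,
\[
\E|y+\xi|^4\le(1+\epsilon')|y|^4+C/\epsilon'.
\]
Since $R^{-2}\le R^{-\beta}=1/(A\Theta)$, for $A$ large and $i\ne i'$ we get
\[
\E_n\bigl[\omega_{n+1}^i\omega_{n+1}^{i'}|\zeta_{n+1}^i-\zeta_{n+1}^{i'}|^4\bigr]
\le(1+2\epsilon')\sum_{j\ne j'}\alpha_n^{ij}\alpha_n^{i'j'}\omega_n^j\omega_n^{j'}|\zeta_n^j-\zeta_n^{j'}|^4+\frac{C}{\epsilon'}\,\omega_{n+1}^i\omega_{n+1}^{i'}.
\]
Multiply by $w_{n+1}(i,i')$ and sum. As $(1+2\epsilon')/(1+4\epsilon')\le1-\epsilon'$, this proves \eqref{eq:U}.

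For \eqref{eq:far}, use \eqref{eq:step} with $\varphi=|x|^s$. As in Lamperti's analysis of a single walk \cite{Lam}, Taylor's formula gives
\[
f(|x|^s)-|x|^s=\tfrac s2\bigl(d+s-2-2a+o(1)\bigr)|x|^{s-2}\qquad\text{as }|x|\to\infty.
\]
It remains to bound the covariance. For $R\le v\le v'$, treating $v'\le2v$ and $v'>2v$ separately gives
\begin{equation}\label{eq:pair}
|g_n(v)-g_n(v')|\,(v'^{\,s}-v^s)\le CR^{s-2-\beta}(v'-v)^2+CR^{-\beta}(v'-v)^s\,1\{v'-v>R\}.
\end{equation}
Now use $t^2\le\Theta+t^4/\Theta$, the bound $t^s\le R^{s-4}t^4$ for $t>R$, and $R^2\ge\Theta$. Averaging over pairs of particles yields
\[
|\Cov_n(g_n,|x|^s)|\le CR^{s-2-\beta}\Bigl(\Theta+\frac{U_n}\Theta\Bigr)=\frac{CR^{s-2}}A\Bigl(1+\frac{U_n}{\Theta^2}\Bigr).
\]
Since $R^{s-2}\le\pi_n^N(|x|^{s-2})$, this proves \eqref{eq:far}.
\end{proof}

\end{document}
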